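# Sample Complexity of General Learning Models for Opinion Formation in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an agency wants every clinic in a professional network to end up with an accurate diagnostic classifier. Each clinic trains on the cases it is given and then compromises with its neighbors. How many cases are needed, and who should get them? Liu et al. (2025) answered this for linear regression, where local estimates are unbiased, and asked about models such as soft SVMs.

We prove two main results. First, we identify a network parameter $\Phi$, defined by how well small sets of agents intercept a random walk. If one agent can solve a learning problem with $O(1/\epsilon)$ samples, then $\widetilde O(\Phi/\epsilon)$ samples suffice for the whole network. This is tight on every weighted directed network, for soft SVMs and for PAC learning, whatever local learning rules are used. Second, we prove a dichotomy for all Lipschitz learning problems on finite sample spaces. Up to logarithmic factors, each is governed either by the linear regression program of Liu et al. or by $\Phi$, and a smoothness condition decides which.

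The two laws differ polynomially. For SVMs, every $d$-regular graph has network gain $\widetilde\Theta(d)$ regardless of expansion, while a graph with hubs and comparably many edges has gain $\widetilde\Theta(\min\{d^2,n\})$.

## 1 Introduction

People form opinions from their own evidence and from the opinions of their peers. The standard description of this process is repeated averaging (DeGroot 1974; Friedkin and Johnsen 1990), which Bindel, Kleinberg and Oren (2015) studied as a game. Liu et al. (2025) let each opinion be a model learned from data, and asked how few samples make every equilibrium opinion accurate.

Their analysis uses the fact that least squares is unbiased, so that the network only has to average noise. Most learners are biased, and averaging does not remove a bias that all agents share. Indeed, if each agent simply trains an SVM, no undirected network saves more than a constant factor (Observation 2).

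We show that networks help through a second mechanism. A few agents with large datasets, whom we call experts, can estimate the bias of the others and add a correction to their own opinions. The unchanged dynamics then spread the correction. Each agent receives a fraction of it equal to the probability that her random walk meets an expert. A hierarchy of such experts is nearly optimal on every network.

### 1.1 Problem formulation

A network has agents $V=[n]$ and influence factors $v_{ij}\ge0$ for $i\ne j$, not necessarily symmetric. Put
$$d_i=\sum_jv_{ij},\qquad \Delta=\max_i d_i,\qquad D=\min\{n,1+\Delta\},\qquad \Lambda=1+\lceil\log_2D\rceil .$$
The notation $\widetilde O,\widetilde\Theta$ hides only constants and powers of $\Lambda$. Constants $c,C>0$ may depend on the learning problem, but never on the network or on $\epsilon$.

A *learning problem* consists of a family $\mathcal P$ of data distributions and a vector space of models. For each $P\in\mathcal P$ it specifies a target $\theta^*(P)$ and a seminorm $\|\cdot\|_P$ induced by a positive semidefinite inner product. The loss of Liu et al. corresponds to $\|\theta\|_P^2=\mathbb E\langle x,\theta\rangle^2$.

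Agent $i$ holds an internal opinion $\bar\theta_i$ and chooses $\theta_i$ to minimize $\|\theta_i-\bar\theta_i\|^2+\sum_jv_{ij}\|\theta_i-\theta_j\|^2$. For any inner-product norm, the equilibrium is
$$\theta^{eq}=A\bar\theta,\qquad A=W^{-1},\qquad W_{ii}=1+d_i,\quad W_{ij}=-v_{ij}.$$

A *design* gives each agent $j$ a fixed number $m_j\ge0$ of independent samples from $P$, and a measurable rule for computing $\bar\theta_j$ from them. Rules may use private randomness. They may depend on the network and on $\epsilon$, but not on $P$. A design is *feasible* if
$$\mathbb E\|\theta_i^{eq}-\theta^*(P)\|_P^2\le\epsilon\qquad\text{for all }i\in V,\ P\in\mathcal P .$$

The ***total sample complexity*** $TSC(\epsilon)$ is the least $\sum_jm_j$ over feasible designs. Let $\widetilde M(\epsilon)$ be its value for a single agent. The ***network gain*** is $n\widetilde M(\epsilon)/TSC(\epsilon)$.

For least squares in dimension $k$, Liu et al. proved that the total sample complexity is $\Theta(kT/\epsilon+nk)$, where
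$$T=\min\Big\{\sum_jw_j:\ w>0,\ \ \sum_jA_{ij}^2/w_j\le1\text{ for all }i\Big\}.\tag{1}$$

### 1.2 Overview of results

Consider the walk that, at agent $i$, stops with probability $1/(1+d_i)$ and moves to $j$ with probability $v_{ij}/(1+d_i)$. Let $h_S(i)$ be the probability that the walk from $i$ visits $S$, counting its starting point. Define
$$\delta(S)=\max_i\,(1-h_S(i)),\qquad \delta_r=\min_{|S|\le r}\delta(S),\qquad \Phi_p=\sum_{r=0}^{n-1}\delta_r^{2p}.$$
We call $\Phi=\Phi_1$ the *hitting complexity* of the network.

**Tight bounds on TSC.** If one agent needs $O(\epsilon^{-p})$ samples, where $p\ge1$, then the network needs $\widetilde O(\Phi_p\epsilon^{-p})$ (Theorem 6). The learner is used as a black box. A matching lower bound holds on every network as soon as the target has a corner (Theorem 7). For small $\epsilon$ this gives
$$TSC(\epsilon)=\widetilde\Theta(\Phi/\epsilon)$$
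for soft SVMs (Corollary 8). For PAC learning with VC dimension $k\gtrsim\log(2+\Delta)$, the worst-case answer is $\widetilde\Theta(k\Phi/\epsilon)$ (Theorem 9).

**Only two laws.** For every nonconstant Lipschitz target on a finite sample space, $\limsup_{\epsilon\to0}\epsilon\, TSC(\epsilon)$ is $\Theta(T)$ if the target is smooth in Zygmund's sense, and $\widetilde\Theta(\Phi)$ otherwise (Theorem 10).

**Impact of graph structure.** Up to logarithms, the gain $n/\Phi$ lies between the linear regression gain $n/T$ and its square root (Theorem 12). Table 1 shows that both ends occur.

| Graph class | Linear regression | Soft SVM |
|---|---|---|
| Clique | $n$ | $n$ |
| Star | $1$ | $1$ |
| Hypercube of degree $d$ | $d^2$ | $d$ |
| Random $d$-regular | $\min\{d^2,n\}$ | $d$ |
| $K_{d,n-d}$, $d\le n/2$ | $\min\{d^2,n\}$ | $\min\{d^2,n\}$ |

*Table 1: Network gain for unit influence factors and small $\epsilon$, up to powers of $\Lambda$. The first four regression entries are due to Liu et al.*

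### 1.3 Related Work and Comparisons

**Collaborative and networked learning.** The closest work is Liu et al. (2025), whose game and objective we use. Collaborative PAC learning (Blum et al. 2017) has a central learner. Kearns, Roth and Ryu (2025) study agents who see different features and learn in sequence. Tian et al. (2026) consider biased Friedkin–Johnsen agents, but take the biases as given and tune susceptibilities to improve the mean opinion. We know of no earlier characterization of total sample complexity in this game for biased learners.

**Averaging and bias correction.** Bias is a known obstacle to one-shot averaging (Zhang, Duchi and Wainwright 2013; Shamir, Srebro and Zhang 2014). Our telescoping sum comes from multilevel Monte Carlo (Giles 2008), which Blanchet and Glynn (2015) and Asi et al. (2021) applied to stochastic optimization. There, one party combines all levels with weights of its choice. Here the matrix $A$ is imposed, and all $n$ outputs must be accurate.

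**Nonsmooth estimation.** Lower bounds through polynomial approximation go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Hirano and Porter (2012) showed that nondifferentiability prevents asymptotically unbiased estimation. Jiao et al. (2017) bound plug-in bias by moduli of smoothness. We combine these ideas with a maximum principle on the network.

**Random walks.** The walk interpretation of the equilibrium is standard (Gionis, Terzi and Tsaparas 2013), and our expert weights are the equilibrium measures of classical potential theory. Hunt (2017) studies the choice of sets with small hitting times. Avena and Gaudillière (2013) obtain well-distributed sets of expected size $\operatorname{tr}A$ from random forests, which is close in spirit to Theorem 12. The splitting in Lemma 3 resembles classical bounds on 2-summing norms by approximation numbers (Pietsch 1987).

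## 2 The Opinion Formation Game

Let $A^S_{ij}$ be the probability that the walk from $i$ stops at $j$ without ever visiting $S$. Let $H^S_{iy}$ be the probability that it visits $S$ and first does so at $y$. Define the *expert weights* $c^S=Wh_S$. All proofs are in the appendices.

**Lemma 1 (Equilibrium and hitting probabilities).** Let $R\subseteq S\subseteq V$.

(a) $A=A^\emptyset$, $\ A_{ij}=h_{\{j\}}(i)A_{jj}$, and $A_{jj}\ge1/(1+d_j)$.

(b) $A^R=A^S+H^SA^R$.

(c) $c^S$ is zero outside $S$ and at least $1$ on $S$. Also $A^Rc^S=h_S-h_R\le\delta(R)$ entrywise.

(d) $\delta_0=1$ and $\delta_r\ge1/(1+d_{(r+1)})$ for $r<n$, where $d_{(1)}\le\dots\le d_{(n)}$ are the sorted degrees. In particular $\Phi_p\ge n/D^{2p}$ for $p\ge1$.

So if each $j\in S$ adds $c^S_j$ times a correction to her internal opinion, agent $i$ receives $h_S(i)$ times that correction at equilibrium.

## 3 Total Sample Complexity of Opinion Formation

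Write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|_P^2$. By independence,
$$\mathbb E\|\theta_i^{eq}-\theta^*\|_P^2=\Big\|\sum_jA_{ij}\mathbb E\bar\theta_j-\theta^*\Big\|_P^2+\sum_jA_{ij}^2\operatorname{Var}\bar\theta_j.\tag{2}$$
Our upper bound needs only a learning rate for a single agent.

**Assumption 1 (rate $p$).** There are $\kappa>0$ and $p\ge1$ with $\widetilde M(\epsilon)\le\kappa\epsilon^{-p}$ for all $\epsilon>0$.

A *segment* is a subfamily $P_t=\frac{1-t}2Q_-+\frac{1+t}2Q_+$ of $\mathcal P$, where $t\in[-1,1]$. A *profile* is a function $\phi(t)=J(\theta^*(P_t))$, where $J$ is linear and $|J(\theta)|\le\|\theta\|_{P_t}$ for all $\theta$ and $t$.

**Assumption 2 (corner of order $p\ge1$).** Some profile satisfies $\phi(t)=\beta_0+\beta_1t+\beta_2|t|^{1/p}+O(t^2)$ as $t\to0$, with $\beta_2\ne0$.

Our main example is the *soft SVM* with a fixed $\lambda\in(0,1)$. Here $y\in\{\pm1\}$, and $x$ lies in the unit ball of a nonzero separable Hilbert space. The family $\mathcal P$ contains all distributions of $(x,y)$, the seminorm is $\|\theta\|_P^2=\mathbb E\langle x,\theta\rangle^2$, and $\theta^*(P)$ minimizes
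$$F_P(\theta)=\tfrac\lambda2\|\theta\|^2+\mathbb E\,(1-y\langle x,\theta\rangle)_+ .$$

**Observation 2.** Suppose the influence factors are symmetric and every agent reports her empirical SVM solution. Then feasibility requires $\sum_jm_j\ge cn/\epsilon-n$.

This is why we let the design choose the local rules.

### 3.1 Derivation of error bounds

Experts amplify their corrections, and with them their noise. The first lemma shows that hitting sets also control the cost of averaging this noise away.

**Lemma 3 (Noise of amplified corrections).** Let $\emptyset=S_0\subseteq\dots\subseteq S_\ell$ satisfy $\delta(S_t)\le2^{-t}$ for all $t$. There are $w_j>0$, for $j\in S_\ell$, such that
$$\sum_{j\in S_\ell}w_j\le4\sum_{t=1}^\ell4^{-t}|S_t|,\qquad\quad \sum_{j\in S_\ell}\frac{(A_{ij}c_j^{S_\ell})^2}{w_j}\le\ell\quad\text{for all }i .$$

The next lemma says that a signal known mainly to $S$ can reach everyone accurately only if $\delta(S)$ is small.

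**Lemma 4 (Maximum principle).** Let $x\in\mathbb R^n$ and $\gamma\ge0$. Suppose that $|(Ax)_i-\gamma|\le\rho$ and $\sum_{j\notin S}A_{ij}|x_j|\le\zeta$ for all $i$. Then $\gamma\,\delta(S)\le2\rho+\zeta$.

We apply it to the part of the target that is not a low-degree polynomial.

**Lemma 5 (Experts are necessary).** Fix a profile $\phi$ and $a\in(0,1]$. Let $\gamma(a)$ be the uniform distance on $[-a,a]$ from $\phi$ to the polynomials of degree at most $\Lambda$. In every feasible design, the set $S=\{j:m_j>\Lambda/(12a^2)\}$ satisfies $\gamma(a)\,\delta(S)\le3\sqrt\epsilon$.

### 3.2 Total sample complexity

**Theorem 6 (Universal upper bound).** Under Assumption 1, for every network and every $\epsilon>0$,
$$TSC(\epsilon)\le15\cdot18^p\,L^{2p+1}\,\Phi_p\,\frac{\kappa}{\epsilon^p},\qquad L=1+\Big\lceil\frac{\log_2(n/\Phi_p)}{2p}\Big\rceil\le\Lambda .$$
With $\Lambda$ in place of $L$ and a further factor $O(\log n)$, the allocation and the weights of the local rules can be computed in polynomial time.

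Each internal opinion in this design is an affine combination of runs of the single-agent learner on local data.

**Theorem 7 (Lower bound).** Under Assumption 2, on every network, the sorted sample sizes $m_{(1)}\ge\dots\ge m_{(n)}$ of every feasible design satisfy
$$m_{(r+1)}\ge\frac{c\,\delta_r^{2p}}{\Lambda\,\epsilon^p}-C\Lambda^3\qquad(0\le r<n).$$
Hence there is a constant $c'>0$ such that $TSC(\epsilon)\ge c\,\Phi_p/(2\Lambda\epsilon^p)$ whenever $\epsilon\le c'D^{-2}\Lambda^{-4}$.

For every $p\ge1$, estimating $|t|^{1/p}$ from random signs with mean $t$ satisfies both assumptions, since the target is bounded and the plug-in estimate has squared error at most $m^{-1/p}$. So Theorem 6 is tight up to powers of $\Lambda$ at every rate and on every network.

**Corollary 8 (Soft SVMs).** On every network, for $\epsilon\le c'D^{-2}\Lambda^{-4}$,
$$\frac{c\,\Phi}{\Lambda\,\epsilon}\le TSC(\epsilon)\le\frac{C\Lambda^3\,\Phi}{\epsilon},$$
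with constants depending only on $\lambda$. The same holds for the loss $\|\theta-\theta^*\|^2$. It also holds for the excess objective $F_P(\theta)-F_P(\theta^*)$ over those $P$ for which $\nabla F_P$ is $\beta$-Lipschitz. Here $\beta\ge\lambda+1/(1-\lambda)$ is fixed, and the constants may depend on it.

In *PAC learning*, labels are given by an unknown $\pm1$-valued concept from a known class, and the input distribution is arbitrary. Opinions are real-valued functions, the target is the concept, and $\|\theta\|_P^2=\mathbb E\,\theta(x)^2$. This loss bounds the classification error of $\operatorname{sign}\theta$ from above.

**Theorem 9 (PAC learning).** For every class of VC dimension $k\ge1$ and every network, $TSC(\epsilon)\le C\Lambda^3k\Phi/\epsilon$ with $C$ absolute. If $k\ge12\ln(2+2\Delta)$, then parities on $\mathbb F_2^k$, which have VC dimension $k$, require
$$TSC(\epsilon)\ge\frac{k\,\Phi}{48\,\epsilon}-nk .$$

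Finally we determine which problems follow which law. Let $\mathcal P$ be all distributions on a finite set, and let the models form a Hilbert space with a fixed norm. Define
$$\omega(h)=\sup_{\text{segments}}\|\theta^*(P_h)-2\theta^*(P_0)+\theta^*(P_{-h})\| .$$
Following Zygmund (1945), call $\theta^*$ *smooth* if $\omega(h)=o(h)$ as $h\to0$. Continuously differentiable targets are smooth. They include kernel ridge regression and logistic regression with a fixed ridge penalty.

**Theorem 10 (Dichotomy).** In this setting, let $\theta^*$ be nonconstant and Lipschitz. There are $c,C>0$ such that the following holds on every network.

1. If $\theta^*$ is smooth, then $cT\le\epsilon\,TSC(\epsilon)\le CT$ for all sufficiently small $\epsilon$.
2. Otherwise, $c\Lambda^{-4}\Phi\le\limsup_{\epsilon\to0}\epsilon\,TSC(\epsilon)\le C\Lambda^3\Phi$.

The threshold for $\epsilon$ in part 1 may depend on the network.

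## 4 Network Effects on Total Sample Complexity

### 4.1 Uniform influence factors

Let the network be a simple undirected graph with $v_{ij}=\alpha$ on its edges.

**Theorem 11 (Regular graphs and hubs).**

1. Every $d$-regular graph satisfies $\dfrac n{3(1+\alpha d)}\le\Phi\le\dfrac{6\Lambda(1+\alpha)n}{1+\alpha d}$.
2. For $\alpha=1$ and $1\le d\le n/2$, the graph $K_{d,n-d}$ has $\Phi=\Theta(1+n/d^2)$. This is the smallest possible order among graphs of average degree at most $2d$.

Two lessons from linear regression therefore fail for SVMs. Take $\alpha=1$, $2\le d\le\sqrt n$ and $\epsilon$ small.

First, regular expanders are no longer optimal networks. Every $d$-regular graph has gain $O(d\log d)$, while $K_{d,n-d}$ has gain $\Omega(d^2/\log^3d)$ by Theorem 6.

Second, samples cannot be allocated by degree. Theorem 7 with $r=0$ forces some agent to hold $\Omega(1/(\Lambda\epsilon))$ samples. On a regular graph, any allocation that depends only on degree thus has gain $O(\log d)$.

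### 4.2 General influence factors

**Theorem 12 (Comparison of the two laws).** On every network,
$$\frac T{12\Lambda}\le\Phi\le6\Lambda\operatorname{tr}A\le6\Lambda\sqrt{nT}.$$

Consequently, if a network has gain $g=n/T$ for linear regression, it has gain $\Omega(\sqrt g/\Lambda^4)$ for every problem that satisfies Assumption 1 with $p=1$ and has $\widetilde M(\epsilon)=\Omega(1/\epsilon)$.

## 5 Discussion and future work

Program (1) measures the cost of averaging noise, and $\Phi$ measures the cost of correcting bias. Together they determine the total sample complexity of every Lipschitz problem on a finite sample space, in the sense of Theorem 10.

We have not determined the optimal powers of $\Lambda$. Our design uses knowledge of the network, and it would be useful to know whether agents can find suitable weights locally. We also leave open random sample sizes, and losses that are not comparable to a squared norm, such as excess hinge risk without smoothness.

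## Appendix A: Missing proof in Section 2

**Proof of Lemma 1.** (a) Conditioning on the first step gives $WA^\emptyset=I$. To stop at $j$, the walk must visit $j$, after which it starts afresh. From $j$ it stops immediately with probability $1/(1+d_j)$.

(b) A walk that avoids $R$ either avoids $S$, or has a first visit to $S$ and avoids $R$ from that visit on. Apply the strong Markov property.

(c) For $j\notin S$, the first step gives $(1+d_j)h_S(j)=\sum_yv_{jy}h_S(y)$, so $c^S_j=0$. For $j\in S$ we have $c_j^S=1+\sum_yv_{jy}(1-h_S(y))\ge1$. By (b), $A^R=A-H^RA$. Since $h_S=1$ on $R$, we get $A^Rc^S=h_S-H^Rh_S=h_S-h_R$.

(d) We have $h_\emptyset=0$, so $\delta_0=1$. A set of size at most $r$ omits one of the $r+1$ agents of lowest degree, and her walk stops immediately with probability at least $1/(1+d_{(r+1)})$. Thus $\Phi_p\ge\max\{1,n/(1+\Delta)^{2p}\}\ge n/D^{2p}$. ∎

## Appendix B: Missing proofs in Section 3.1

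**Proof of Observation 2.** Work on a line, with $x=1$ and $\mathbb Ey=\lambda$. The empirical solution is $\bar y/\lambda$ clipped to $[-1,1]$, and is $0$ without data. The target is $\theta^*=1$. Hence $1-\mathbb E\bar\theta_j$ is positive for every $m_j$, and by the central limit theorem it is at least $c/\sqrt{m_j+1}$.

The columns of $A$ sum to one by symmetry. Averaging the equilibrium bias over agents and using convexity gives
$$\sqrt\epsilon\ge\frac1n\sum_j\frac c{\sqrt{m_j+1}}\ge c\Big(1+\frac1n\sum_jm_j\Big)^{-1/2}.\qquad∎$$

**Proof of Lemma 3.** Write $c=c^{S_\ell}$. For $1\le t\le\ell$ put
$$B^t_{ij}=(A^{S_{t-1}}_{ij}-A^{S_t}_{ij})\,c_j\ge0,\qquad b^t_j=\sum_{y\in S_t}A^{S_{t-1}}_{yj}c_j,\qquad w_j=\sum_{t=1}^\ell2^{1-t}b^t_j .$$
We use three facts.

- Since $A^{S_\ell}_{ij}c_j=0$ for every $j$, we have $\sum_tB^t_{ij}=A_{ij}c_j$.
- By Lemma 1(b), $B^t_{ij}=\sum_{y\in S_t}H^{S_t}_{iy}A^{S_{t-1}}_{yj}c_j\le b^t_j$.
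- By Lemma 1(c), $\sum_jB^t_{ij}\le2^{1-t}$ and $\sum_jb^t_j\le2^{1-t}|S_t|$.

The last inequality gives the bound on $\sum_jw_j$. By Cauchy–Schwarz,
$$(A_{ij}c_j)^2\le\Big(\sum_t2^{1-t}B^t_{ij}\Big)\Big(\sum_t2^{t-1}B^t_{ij}\Big)\le w_j\sum_t2^{t-1}B^t_{ij}.$$
Taking $i=j$ shows that $w_j>0$ on $S_\ell$. Divide by $w_j$ and sum over $j\in S_\ell$. Each $t$ contributes at most $1$. ∎

**Proof of Lemma 4.** By Lemma 1(b), $Ax=A^Sx+H^SAx$. We have $0\le A^S\le A$, and the columns of $A^S$ indexed by $S$ vanish. Row $i$ of $H^S$ sums to $h_S(i)$. Therefore $\gamma-\rho\le\zeta+h_S(i)(\gamma+\rho)$, which gives $\gamma(1-h_S(i))\le2\rho+\zeta$. ∎

**Proof of Lemma 5.** Let $g_j(t)$ and $\sigma_j(t)^2$ be the mean and variance of $J(\bar\theta_j)$ under $P_t$. They are finite because $\bar\theta=W\theta^{eq}$. Feasibility gives, for all $i$ and $t$,
$$\Big|\sum_jA_{ij}g_j(t)-\phi(t)\Big|\le\sqrt\epsilon,\qquad\sum_jA_{ij}^2\sigma_j(t)^2\le\epsilon.\tag{3}$$
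By Cauchy–Schwarz, $\sum_jA_{ij}\sigma_j(0)\le\sqrt{n\epsilon}$. Also $\sigma_j(0)\le\sqrt\epsilon/A_{jj}\le(1+\Delta)\sqrt\epsilon$. Together these give
$$\sum_jA_{ij}\sigma_j(0)\le D\sqrt\epsilon.\tag{4}$$

*Agents outside $S$ have nearly low-degree means.* Generate each sample by drawing a sign $\xi$ with mean $t$ and then a point from $Q_\xi$. The conditional mean of $J(\bar\theta_j)$ given the $m_j$ signs does not depend on $t$. Expand it as $\sum_Iu_I\prod_{s\in I}\xi_s$. Then $g_j(t)=\sum_Iu_It^{|I|}$, and Parseval's identity gives $\sum_{I\ne\emptyset}u_I^2\le\sigma_j(0)^2$. So for $r\ge1$, the coefficient of $t^r$ in $g_j$ has magnitude at most $\binom{m_j}r^{1/2}\sigma_j(0)$.

For $j\notin S$ and $r>\Lambda$,
$$\binom{m_j}r^{1/2}a^r\le(em_ja^2/r)^{r/2}\le(e/12)^{r/2}\le2^{-r}.$$
Hence, on $[-a,a]$, the function $g_j$ is within $2^{-\Lambda}\sigma_j(0)$ of a polynomial of degree at most $\Lambda$.

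*Applying the maximum principle.* By Hahn–Banach, there is a linear functional $\psi$ of norm at most one on the bounded functions on $[-a,a]$ that vanishes on these polynomials and has $\psi(\phi)=\gamma(a)$. Put $x_j=\psi(g_j)$. By (3), $|(Ax)_i-\gamma(a)|\le\sqrt\epsilon$. By (4),
$$\sum_{j\notin S}A_{ij}|x_j|\le2^{-\Lambda}D\sqrt\epsilon\le\sqrt\epsilon .$$
Lemma 4 completes the proof. ∎

## Appendix C: Missing proofs in Section 3.2

For $0<t\le1$, write $s(t)=\min\{|S|:\delta(S)\le t\}=\#\{r:\delta_r>t\}$.

### C.1 Proof of Theorem 6

Lemma 1(d) gives $L\le\Lambda$. The choice of $L$ gives $n4^{-pL}\le\Phi_p/4$.

*The experts.* For $1\le\ell<L$, choose $R_\ell$ of size $s(2^{-\ell})$ with $\delta(R_\ell)\le2^{-\ell}$. Put $R_L=V$ and $S_\ell=R_1\cup\dots\cup R_\ell$. These sets are nested and satisfy $\delta(S_\ell)\le2^{-\ell}$. Summing geometric series,
$$\sum_{\ell\ge1}4^{-p\ell}s(2^{-\ell})=\sum_r\ \sum_{\ell:\,2^{-\ell}<\delta_r}4^{-p\ell}\le\tfrac43\Phi_p .$$
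It follows that
$$\sum_{\ell=1}^L4^{-p\ell}|S_\ell|\le\tfrac43\sum_{\ell=1}^L4^{-p\ell}|R_\ell|\le\tfrac43\big(\tfrac43+\tfrac14\big)\Phi_p\le3\Phi_p.\tag{5}$$

*The local rules.* Let $\eta^2=\epsilon/(18L^2)$. For $1\le\ell\le L$, Assumption 1 provides a learner $\hat\theta_\ell$ with mean squared error at most $4^\ell\eta^2$ that uses at most $\kappa\eta^{-2p}4^{-p\ell}$ samples. Define
$$Y_\ell=\hat\theta_\ell-\hat\theta_{\ell+1}\quad(\ell<L),\qquad Y_L=\hat\theta_L,$$
where the two learners in $Y_\ell$ share one batch. One copy of $Y_\ell$ costs at most $\kappa\eta^{-2p}4^{-p\ell}$ samples. For $\ell<L$, the triangle inequality gives $(\mathbb E\|Y_\ell\|_P^2)^{1/2}\le3\cdot2^\ell\eta$. For every $\ell\le L$ we have $\operatorname{Var}Y_\ell\le9\cdot4^\ell\eta^2$.

Let $w^\ell$ be given by Lemma 3 for $S_0,\dots,S_\ell$. Each $j\in S_\ell$ computes the average $\bar Y_{j,\ell}$ of $\lceil4^\ell w_j^\ell\rceil$ copies of $Y_\ell$, with a fresh batch for every copy. Her internal opinion is
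$$\bar\theta_j=\sum_{\ell:\,j\in S_\ell}c_j^{S_\ell}\,\bar Y_{j,\ell}.$$

*Bias.* Since $Ac^{S_\ell}=h_{S_\ell}$ and $h_V=1$,
$$\mathbb E\theta_i^{eq}=\sum_{\ell=1}^Lh_{S_\ell}(i)\,\mathbb EY_\ell=\mathbb E\hat\theta_1-\sum_{\ell<L}(1-h_{S_\ell}(i))\,\mathbb EY_\ell .$$
This is within $2\eta+3(L-1)\eta\le3L\eta$ of $\theta^*$.

*Variance.* All the averages are independent, so Lemma 3 gives
$$\operatorname{Var}\theta_i^{eq}\le\sum_{\ell=1}^L9\cdot4^\ell\eta^2\sum_{j\in S_\ell}\frac{(A_{ij}c_j^{S_\ell})^2}{4^\ell w_j^\ell}\le9L^2\eta^2 .$$
The total error is at most $18L^2\eta^2=\epsilon$.

*Cost.* For $t\le\ell$ we have $4^{-p\ell}4^{\ell-t}\le4^{-pt}$. By Lemma 3 and (5), the number of samples is at most
$$\kappa\eta^{-2p}\sum_{\ell=1}^L4^{-p\ell}\Big(|S_\ell|+4\sum_{t\le\ell}4^{\ell-t}|S_t|\Big)\le\kappa\eta^{-2p}(1+4L)\,3\Phi_p\le15L\kappa\eta^{-2p}\Phi_p .$$
Substituting $\eta$ gives the stated bound.

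*Computation.* The argument also works with $\Lambda$ levels, and only the choice of $R_\ell$ needs more than linear algebra. Each $h_S(i)$ is a coverage function of $S$. Hence $S\mapsto\sum_i\min\{h_S(i),1-t/2\}$ is monotone and submodular, and a set of size $s(t/2)$ attains its maximum $n(1-t/2)$.

Each greedy step removes at least a $1/s(t/2)$ fraction of the remaining deficit (Nemhauser, Wolsey and Fisher 1978). After $\lceil s(t/2)\ln(2n/t)\rceil$ steps the deficit is at most $t/2$, so $\delta(S)\le t$. Using these sets for $t=2^{-\ell}$ multiplies the bound (5) by $O(4^p\log n)$. ∎

### C.2 Proof of Theorem 7

We use Bernstein's theorem (1938): for $0<\beta\le1$ and integers $R\ge1$, the uniform distance on $[-1,1]$ from $|t|^\beta$ to the polynomials of degree at most $R$ is at least $c_\beta R^{-\beta}$, where $c_\beta>0$.

By rescaling, $\gamma(a)\ge c_1(a/\Lambda)^{1/p}-C_1a^2$ for $a$ below a constant. Since $(a/\Lambda)^{1/p}\ge a/\Lambda$, there is $c_2>0$ such that
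$$\gamma(a)\ge\tfrac{c_1}2(a/\Lambda)^{1/p}\qquad\text{for }0<a\le c_2/\Lambda .$$

Fix $r$. Put $m=m_{(r+1)}+C\Lambda^3$ and $a^2=\Lambda/(12m)$, with $C$ large enough that $a\le c_2/\Lambda$. The set $S=\{j:m_j>m\}$ has at most $r$ elements. Lemma 5 gives
$$\delta_r\le\delta(S)\le\frac{6\sqrt\epsilon}{c_1}\,(12\Lambda m)^{1/(2p)}.$$
Solving for $m$ proves the first claim. For the second, sum over $r$. Since $\Phi_p\ge n/D^{2p}$, the term $Cn\Lambda^3$ is at most half the main term in the stated range of $\epsilon$. ∎

### C.3 Proof of Corollary 8

*Upper bound.* By uniform stability (Bousquet and Elisseeff 2002), the empirical SVM solution on $m$ samples satisfies $\mathbb EF_P(\hat\theta)-F_P(\theta^*)=O(1/(\lambda m))$. Strong convexity gives $\mathbb E\|\hat\theta-\theta^*\|^2=O(1/(\lambda^2m))$. Also $\|\theta^*\|\le1/\lambda$, so no samples are needed when $\epsilon\ge\lambda^{-2}$. Since $\|\cdot\|_P\le\|\cdot\|$, Assumption 1 holds with $p=1$ for both losses. Apply Theorem 6.

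*Lower bound.* Put the data on a line through the origin. Let $x$ be uniform on $[\lambda,1]$, with mean $\bar x=(1+\lambda)/2$. Let $y$ be independent of $x$, with mean $s$. The minimizer lies on this line, and for $0<\theta<1/\lambda$,
$$F'(\theta)=\lambda\theta-s\bar x+\frac{1+s}{4(1-\lambda)}\,(1-\theta^{-2})_+ .$$
At $s_0=\lambda/\bar x\in(0,1)$ the minimizer is $1$. Just below $s_0$ it equals $s\bar x/\lambda$. Just above $s_0$, the implicit function theorem gives a smooth branch whose slope at $s_0$ is
$$\bar x\Big/\Big(\lambda+\frac{1+s_0}{2(1-\lambda)}\Big)\ne\frac{\bar x}\lambda .$$
Take the segment $s=s_0+(1-s_0)t$, and let $J$ be $\lambda$ times the coordinate along the line. Then Assumption 2 holds with $p=1$ for both losses. Apply Theorem 7.

*Excess objective.* If $\nabla F_P$ is $\beta$-Lipschitz, the excess objective lies between $\frac\lambda2\|\theta-\theta^*\|^2$ and $\frac\beta2\|\theta-\theta^*\|^2$. On the segment above, $|yx|\le1$ and $yx$ has density at most $1/(1-\lambda)$. So $\nabla F_P$ is $(\lambda+1/(1-\lambda))$-Lipschitz there, and both bounds carry over. ∎

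### C.4 Proof of Theorem 9

*Upper bound.* With $m\ge0$ samples, the one-inclusion predictor has expected classification error at most $2k/(m+1)$ (Haussler, Littlestone and Warmuth 1994). So Assumption 1 holds with $p=1$ and $\kappa=8k$.

*Lower bound.* Fix a feasible design and $r<n$. Put
$$m=m_{(r+1)}+k,\qquad q=\frac k{3m},\qquad\rho=\sqrt{\epsilon/q},\qquad S=\{j:m_j>m\}.$$
We show that $\delta_r\le4\rho$, and may assume $\rho\le1$.

Draw the concept $\chi_a(z)=(-1)^{a\cdot z}$ with $a$ uniform in $\mathbb F_2^k$. Let each input be uniform with probability $q$, and $0$ otherwise. Below, norms and inner products are those of the uniform distribution. Feasibility gives $\mathbb E\|\theta^{eq}_i-\chi_a\|^2\le\rho^2$. So the numbers $x_j=\mathbb E\langle\bar\theta_j,\chi_a\rangle$ satisfy $|(Ax)_i-1|\le\rho$.

From $\bar\theta_j-\chi_a=\sum_iW_{ji}(\theta_i^{eq}-\chi_a)$ we get
$$(\mathbb E\|\bar\theta_j\|^2)^{1/2}\le1+(1+2\Delta)\rho\le2+2\Delta .$$

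Let $j\notin S$, and let $R$ be the rank of her inputs. Given her data, $a$ is uniform on an affine subspace of size $2^{k-R}$. Parities are orthonormal, so $\|\mathbb E[\chi_a\mid\text{data}]\|^2=2^{R-k}$. The rank is at most the number of uniform inputs, so $\mathbb E2^R\le(1+q)^m\le e^{k/3}$. Conditioning on her data and applying Cauchy–Schwarz,
$$|x_j|\le(2+2\Delta)(2^{-k}e^{k/3})^{1/2}\le(2+2\Delta)e^{-k/6}\le\frac1{2+2\Delta}\le\frac{\delta_r}2 .$$

Since $|S|\le r$, Lemma 4 gives $\delta_r\le2\rho+\delta_r/2$, as claimed. Squaring yields $m_{(r+1)}+k\ge k\delta_r^2/(48\epsilon)$. Sum over $r$. ∎

### C.5 Proof of Theorem 10

Let $K$ be the Lipschitz constant of $\theta^*$ for the Euclidean norm on distributions. Every profile is then $K$-Lipschitz. The empirical distribution $\hat P_m$ satisfies $\mathbb E\|\hat P_m-P\|^2\le1/m$, so the plug-in estimate $\theta^*(\hat P_m)$ has mean squared error at most $K^2/m$. The target is bounded, so Assumption 1 holds with $p=1$. This proves the upper bound in part 2.

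**Part 1, upper bound.** We first show that
$$\sup_P\|\mathbb E\theta^*(\hat P_m)-\theta^*(P)\|=o(m^{-1/2}).\tag{6}$$
By compactness, it suffices to consider distributions $P^{(m)}\to P$ along a sequence of sample sizes tending to infinity. By the Lindeberg central limit theorem, $\xi_m=\sqrt m(\hat P_m-P^{(m)})$ converges in law to a centered Gaussian $\xi$. The coordinates of $\xi$ sum to zero and vanish outside the support of $P$. Second moments are bounded, so there is a coupling with $\mathbb E\|\xi_m-\xi\|\to0$.

Fix $R>0$ and let $\xi'=\xi\,\mathbf 1\{\|\xi\|\le R\}$. There is a constant $b>0$ such that both $P^{(m)}\pm b\xi'$ are distributions for all large $m$. They are the ends of a segment, and $\xi'$ is symmetric. Therefore
$$\|\mathbb E\theta^*(P^{(m)}+\xi'/\sqrt m)-\theta^*(P^{(m)})\|\le\tfrac12\,\omega\big(1/(b\sqrt m)\big)=o(m^{-1/2}).$$
Replacing $\xi'$ by $\xi_m$ changes the left side by at most $K\,\mathbb E\|\xi_m-\xi'\|/\sqrt m$. So the limit superior of $\sqrt m$ times the bias is at most $K\,\mathbb E\|\xi-\xi'\|$. Letting $R\to\infty$ proves (6).

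Now let $w$ solve (1). Give agent $j$ exactly $\lceil2K^2w_j/\epsilon\rceil$ samples and the plug-in rule. In (2), the variance is at most $\epsilon/2$, and the squared bias is $o(\epsilon)$ by (6). For small $\epsilon$ this design is feasible and uses at most $2K^2T/\epsilon+n\le3K^2T/\epsilon$ samples.

**Part 1, lower bound.** Since $\theta^*$ is nonconstant, some profile has $\gamma:=\phi(1)-\phi(-1)>0$. Take a feasible design, with $g_j$ and $\sigma_j$ as in (3). Applying $W$ to the first inequality in (3) gives $|g_j-\phi|\le(1+2\Delta)\sqrt\epsilon$. So $g_j(1)-g_j(-1)\ge\gamma/2$ for small $\epsilon$.

A sign with mean $t$ has Fisher information $1/(1-t^2)$. The Cramér–Rao inequality, applied to the conditional mean given the signs, yields $|g_j'(t)|\le\sigma_j(t)\sqrt{m_j/(1-t^2)}$. Let $\nu$ be the probability measure with density $1/(\pi\sqrt{1-t^2})$ on $(-1,1)$. Then
$$\frac\gamma2\le\pi\sqrt{m_j}\int\sigma_j\,d\nu\le\pi\Big(m_j\int\sigma_j^2\,d\nu\Big)^{1/2}.$$
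Integrating the second inequality in (3) against $\nu$ now shows that $w_j=4\pi^2\epsilon m_j/\gamma^2$ is feasible for (1). Hence $\epsilon\sum_jm_j\ge\gamma^2T/(4\pi^2)$.

**Part 2, lower bound.** Since $\theta^*$ is not smooth, there is $\beta\in(0,2K]$ such that, for arbitrarily small $h>0$, some profile has
$$|\phi(h)-2\phi(0)+\phi(-h)|\ge\beta h.\tag{7}$$
Put $a=12K\Lambda^2h/\beta\ge6h$, and take $h$ small enough that $a\le1$. We claim that $\gamma(a)\ge\beta h/8$.

Otherwise, some polynomial $q$ of degree at most $\Lambda$ has $|q-\phi|<\beta h/8$ on $[-a,a]$. Then $|q-\phi(0)|\le2Ka$ there. Bernstein's inequality states that $|f'(t)|\le\Lambda\sup_{[-b,b]}|f|/\sqrt{b^2-t^2}$ for $|t|<b$ and every polynomial $f$ of degree at most $\Lambda$. Apply it to $q-\phi(0)$ with $b=a$, and then to $q'$ with $b=\sqrt3a/2$. This gives $|q''|\le6K\Lambda^2/a$ on $[-a/2,a/2]$.

So the second difference of $q$ with step $h$ is at most $6K\Lambda^2h^2/a=\beta h/2$ in magnitude. That of $\phi$ is then less than $\beta h$, contradicting (7). This proves the claim.

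Choose $r$ attaining $X=\max_r(r+1)\delta_r^2$, and set $\sqrt\epsilon=\beta h\delta_r/48$. For any feasible design, the set $S$ of Lemma 5 has $\delta(S)\le\delta_r/2$. Hence $|S|\ge r+1$, and
$$\epsilon\,TSC(\epsilon)\ge\epsilon\,(r+1)\frac\Lambda{12a^2}\ge\frac{cX}{\Lambda^3}.$$
This holds for arbitrarily small $\epsilon$. Finally, $X\le n$, and Lemma 1(d) gives $X\ge\max\{1,n/(1+\Delta)^2\}\ge n/D^2$. Therefore
$$\Phi\le\int_0^n\min\{1,X/u\}\,du=X\big(1+\ln(n/X)\big)\le2\Lambda X.\qquad∎$$

## Appendix D: Missing proofs in Section 4

We use the identity $\Phi=\int_0^12t\,s(t)\,dt$, and prove Theorem 12 first.

**Proof of Theorem 12.** *First inequality.* Apply Lemma 3 to the sets in (5), with $p=1$ and $\ell=L$. Since $c^V=\mathbf 1$, the vector $Lw$ is feasible for (1). Hence $T\le12L\Phi\le12\Lambda\Phi$.

*Third inequality.* The constraints in (1) force $w_j\ge A_{jj}^2$. So $T\ge\sum_jA_{jj}^2\ge(\operatorname{tr}A)^2/n$.

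*Second inequality.* Start the walk at $i$, and let $Z$ be the sum of $A_{jj}$ over the distinct agents it visits. Fix $z>0$. Call a visited agent *early* if the running sum, including her own term, is at most $z$ at the first visit to her. If $Z\le z$, the walk stops at an early agent. By the strong Markov property at first visits,
$$\Pr(Z\le z)\le\sum_j\Pr(j\text{ is early})\,A_{jj}=\mathbb E\sum_{j\text{ early}}A_{jj}\le z .$$
It follows that $\mathbb Ee^{-uZ}=\int_0^\infty ue^{-uz}\Pr(Z\le z)\,dz\le1/u$ for $u>0$.

Fix $t\in(0,1]$. Form a random set $R$ by including each $j$ independently with probability $1-e^{-2A_{jj}/t}$. Then $\mathbb E|R|\le2\operatorname{tr}A/t$, and
$$\mathbb E[1-h_R(i)]=\mathbb Ee^{-2Z/t}\le t/2 .$$
So $1-h_R(i)>t$ with probability at most $1/2$.

Take the union of $\Lambda$ independent copies of $R$, and add every agent whose walk still misses the union with probability above $t$. The resulting set $S$ has $\delta(S)\le t$, and its expected size is at most $2\Lambda\operatorname{tr}A/t+n2^{-\Lambda}$. By Lemma 1(a), $\operatorname{tr}A\ge\sum_jA_{ij}=1$ and $\operatorname{tr}A\ge n/(1+\Delta)$. Thus $\operatorname{tr}A\ge n/D\ge n2^{-\Lambda}$, and $s(t)\le3\Lambda\operatorname{tr}A/t$. Integrating gives $\Phi\le6\Lambda\operatorname{tr}A$. ∎

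**Proof of Theorem 11.** (1) The columns of $A$ sum to one, so Lemma 1(a) gives $\sum_ih_{\{j\}}(i)=1/A_{jj}\le1+\alpha d$. By a union bound, $\sum_ih_S(i)\le|S|(1+\alpha d)$. Hence $s(t)\ge(1-t)n/(1+\alpha d)$, and integrating gives the lower bound.

For the upper bound we use an observation of Liu et al. From $WA=I$,
$$(1+\alpha d)A_{jj}=1+\alpha\sum_{y\sim j}A_{yj}\le1+\alpha .$$
So $\operatorname{tr}A\le(1+\alpha)n/(1+\alpha d)$, and Theorem 12 applies.

(2) Call the $d$ agents on one side hubs, and the other $N=n-d\ge d$ agents leaves. Let $S$ consist of $r<d$ hubs. Let $u$ and $u'$ be the probabilities of missing $S$ from a leaf and from a hub outside $S$. Then
$$(1+d)u=1+(d-r)u',\qquad(1+N)u'=1+Nu .$$
The second equation gives $u'\le u+1/(1+N)$, and then the first gives $(1+r)u\le2$. Hence $\delta_r\le3/(r+1)$ for $r<d$. For $r\ge d$, taking all hubs gives $\delta_r\le1/(1+d)$. Therefore $\Phi\le15+n/d^2$.

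Conversely, consider any graph with $\alpha=1$ and average degree at most $2d$, such as $K_{d,n-d}$ itself. Lemma 1(d) and convexity give
$$\Phi\ge\max\Big\{1,\ \sum_i(1+d_i)^{-2}\Big\}\ge\max\Big\{1,\ \frac n{(1+2d)^2}\Big\}.\qquad∎$$
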